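\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\TV}{\rho_{TV}(P^t,F_\Pi^t)}
\newcommand{\wa}{\mathsf{a}}
\newcommand{\wb}{\mathsf{b}}
\newcommand{\wc}{\mathsf{c}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Bayesian Prediction without Capacity Control:\\
Consistency and a Square-Root Law under Envelope and Memory Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prior mass near the truth does not make a posterior converge. General guarantees
for Bayesian forecasts therefore add sieve or testing conditions, temper the
likelihood, or average the forecasts over time. We show that none of this is
needed if the densities obey pointwise bounds and memory is limited. Let $K_t$ be
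the expected Kullback-Leibler error of the $t$-th posterior predictive
distribution, and $A_t=K_1+\dots+K_t$. Suppose that a stationary source and the
hypotheses are Markov chains of a fixed order on a general state space, with
conditional densities within a constant factor of one density. Then
$K_t\le C\sqrt{(A_t+1)/t}$ for every prior. Hence $\limsup K_t\le C\sqrt h$, where
$h$ is the essential infimum, under the prior, of the divergence rate from the
source. A version holds for uniformly fading infinite memory. For fixed-order
chains with positive densities, a positive lower and an integrable upper envelope
suffice for $h=0$ to imply consistency of the forecasts, in total variation and in
probability. For independent data a one-sided condition suffices. Examples show
that the square root is sharp, that almost-sure convergence can fail, and that the
forecasts can be consistent while the posterior concentrates on wrong hypotheses.
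\end{abstract}

\section{Introduction}

A Bayesian forecaster holds a prior $\Pi_0$ on a family $\Theta$ of hypotheses,
sees $X_1,X_2,\ldots$, and at each step announces the posterior predictive
distribution of the next observation. The data come from a process $P$ which need
not belong to $\Theta$. Write $K_t$ for the expected Kullback-Leibler divergence of
the $t$-th forecast from the true conditional distribution, and
$A_t=K_1+\dots+K_t$. The total $A_t$ is controlled by prior mass alone. By an
argument of Barron \cite{Barron87,Barron98}, $\limsup A_t/t\le h(\Theta)$, the best
divergence rate to which the prior gives weight. What does this imply about $K_t$?

The question matters because a forecaster has one sample size, and a bound on an
average over sample sizes need not say anything about that one. It is also a
question about which conditions on a prior are really needed. Prior mass near the
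truth is a modest requirement. The other standard conditions limit the size of the
model, and they are usually the hard ones to check.

The usual route to a good forecast goes through convergence of the posterior.
Following Schwartz \cite{Schwartz}, this is proved from prior mass together with
tests, sieves or summability conditions, for independent data \cite{BSW,GGV,Walker},
for Markov data \cite{GT,GV}, and under mis-specification \cite{KV}. Some such
capacity control is unavoidable: without it the posterior can be inconsistent
\cite{BSW,GL}. The general ways of doing without it change the procedure. One can
raise the likelihood to a power below one \cite{WH,Zhang}, or average the forecasts
made from samples of different lengths \cite{Barron87,YB,HJW}.

Shalizi \cite{Shalizi} took up the problem for dependent data when every hypothesis
is wrong. His Theorem 5 states that the squared Hellinger error of the forecast is
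asymptotically at most $h(\Theta)$, and the remark after it proposes a
Kullback-Leibler analogue. His argument also goes through the posterior. It uses
three sieve assumptions, numbered 5--7, which tie the prior to the unknown source,
and he asks for a replacement for the crucial one. (Mildner \cite{Mildner} has since
disputed the proofs of several of these theorems. We use none of them.)

This paper removes capacity control from the problem of prediction. Our conditions
concern one density at a time: it must lie within fixed bounds, and it must not
depend much on the remote past. They say nothing about smoothness or entropy, and
they hold for every prior on a model if they hold for the model. Under them the
average error controls the last error.

Theorem \ref{thm:iid} treats independent data. It needs only that the hypotheses not
be much smaller than the true density, and it includes mis-specified convex models.
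Theorem \ref{thm:main}, the main result, treats dependent data with bounded
likelihood ratios and fading memory. For chains of fixed order it gives
$K_t\le C\sqrt{(A_t+1)/t}$, and in general it shows that $K_t\to0$ if and only if
$A_t=o(t)$. Theorem \ref{thm:markov} obtains consistency for Markov chains with
unbounded likelihood ratios, from envelopes alone and with no mixing rate. Theorem
\ref{thm:sharp} shows that the square root cannot be improved, so that without
capacity control the right asymptotic bound is of order $\sqrt{h(\Theta)}$ rather
than $h(\Theta)$. Theorem \ref{thm:counter} shows that the forecasts need not
converge almost surely, that the posterior can be inconsistent, and that neither the
lower bound on densities nor the limit on memory can simply be dropped. We know of
no earlier result giving consistency of the unaveraged, untempered predictive
density for general priors on models this large, even for independent data.

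The proofs compare the actual joint law of the data and a posterior draw with the
joint law which the Bayesian believes in. This change of measure is familiar from
information-theoretic risk bounds \cite{Zhang} and from the ``planting'' method for
random structures \cite{AC}. We combine it with the harmonic-mean formula for
leave-one-out predictive densities \cite{GD}, to show that the integrated likelihood
ratio is insensitive to a typical observation. With dependent data the last
observation is not a typical one. We move it into the interior of the sample by
exchanging two long blocks, a device related to the block switches of Diaconis and
Freedman \cite{DF}, and show that the exchange also has little effect.

\section{Preliminaries and Notation}

Observations take values in a standard Borel space $\Xi$ with a $\sigma$-finite
measure $\mu$. Integrals over $\Xi^n$ are with respect to $\mu^n$. A {\em word} is a
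finite string of elements of $\Xi$. A process law is described by the densities
$f(u)$ of its initial segments, with $f(\emptyset)=1$ and $\int f(ux)\,dx=f(u)$, and
we put $f(v|u)=f(uv)/f(u)$. The source $P$ has densities $p$ and is {\em stationary
throughout}. The hypothesis $F_\theta$ has densities $f_\theta$, jointly measurable in
$\theta$ and the word. Unmarked expectations are under $P$, $D(\cdot\|\cdot)$ is the
Kullback-Leibler divergence, and $\rho_{TV}$ is half the $L^1$ distance.

The integrated likelihood and its ratio to the true density are
\[
m(u)=\int f_\theta(u)\,d\Pi_0(\theta),\qquad Z(u)=m(u)/p(u),\qquad Z_t=Z(X_1^t).
\]
The posterior is $d\Pi_t=f_\theta(X_1^t)\,d\Pi_0/m(X_1^t)$, and $\Pi_t(\psi)$ is the
posterior mean of $\psi$. The true conditional law $P^t$ of $X_t$ has density
$p(\cdot|X_1^{t-1})$, and the forecast $F_\Pi^t$ has density $m(\cdot|X_1^{t-1})$.
The {\em risk} and the {\em redundancy} are
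\[
K_t=\E D(P^t\|F_\Pi^t),\qquad A_t=\sum_{i\le t}K_i=-\E\log Z_t .
\]
Finally, set
\[
D_t(\theta)=\E\log\frac{p(X_1^t)}{f_\theta(X_1^t)},\qquad
h(\theta)=\limsup_{t}\frac{D_t(\theta)}{t},\qquad
h(\Theta)=\essinf_{\theta\sim\Pi_0}h(\theta).
\]
The condition $h(\Theta)=0$ is the Kullback-Leibler support condition. It does not
require $P\in\Theta$.

\paragraph{Remark on the mode of convergence}
With dependent data, a bound in terms of $h(\Theta)$ should not be expected along
sample paths. Let $P$ be a fair coin, and let the only hypothesis be a chain which is
fair except after $k$ zeros, when it gives the next zero probability $1/4$. Then
$h(\Theta)=O(2^{-k})$, but an error of fixed size recurs infinitely often. Our results
are accordingly in mean or in probability.

\subsection{Example}
\label{sec:example}

Fix an order $s$, a positive baseline transition density $q(y|u)$, $u\in\Xi^s$, and a
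finite measurable function $H\ge0$ with $\int q(y|u)e^{H(u,y)}dy<\infty$ for all $u$.
Let $\Theta$ be any jointly measurable family of functions with $|\theta|\le H$, and
put
\[
f_\theta(y|u)=\frac{q(y|u)e^{\theta(u,y)}}{\int q(z|u)e^{\theta(u,z)}dz}.
\]
We condition on the first $s$ observations. This is the same as giving every
hypothesis the initial density of the source, which cancels from the posterior. This
is the usual log-density model for a transition kernel, with no smoothness imposed.
It is typically not totally bounded in the Hellinger metric.

One part of it will supply our lower bounds. Let $\Xi=[0,1]$, let $q=1$, and let
$\xi_0,\xi_1,\ldots$ be the Rademacher functions, which are independent fair signs
under Lebesgue measure. The {\em Rademacher model} consists of the IID laws with
densities
\begin{equation}\label{eq:rad}
g_\eta=1+\eta\xi_0\quad(0\le\eta\le\tfrac12),\qquad f_j=1+\xi_j/2\quad(j\ge1).
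\end{equation}
With it we always take the source to be IID and uniform.

\subsection{Assumptions}

The first two assumptions are used together, for Theorem \ref{thm:main}.

\begin{assumption}\label{as:memory}
There are finite numbers $\gamma_0\ge\gamma_1\ge\cdots$, tending to $0$, such that each
$f\in\{p\}\cup\{f_\theta:\theta\in\Theta\}$ is positive and satisfies
\[
\left|\log f(w|uv)-\log f(w|v)\right|\le\gamma_{|v|}
\]
for all words $u,v,w$.
\end{assumption}

That is, once the last $s$ observations are known, the earlier ones change the density
of the future by at most a factor $e^{\gamma_s}$. The hypotheses need not be stationary.

\begin{assumption}\label{as:ratio}
There is a $B<\infty$ such that $B^{-1}\le f_\theta(x)/p(x)\le B$ for all $\theta$ and
all single observations $x\in\Xi$.
\end{assumption}

The third assumption replaces both of these in Theorem \ref{thm:markov}.

\begin{assumption}\label{as:envelope}
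The source and the hypotheses are time-homogeneous Markov chains of order at most $s$
with positive densities. There are measurable functions $f_\pm$ such that
\[
0<f_-(y|u)\le f_\theta(y|u)\le f_+(y|u)<\infty,\qquad \int f_+(y|u)\,dy<\infty
\]
for all $\theta$, $u\in\Xi^s$ and $y\in\Xi$.
\end{assumption}

\subsubsection{Verification of Assumptions for the Example}
\label{sec:verify}

If the source is any stationary chain of order $s$ with positive densities, the example
satisfies Assumption \ref{as:envelope} with $f_\pm=qe^{\pm H}/\int qe^{\mp H}$.

Next suppose that the source and the hypotheses are time-homogeneous chains of order
$s$, and that all their one-step conditional densities lie within a factor $B_0$ of a
single density $q(y)$. At most $s$ factors of $f(w|uv)$ and $f(w|v)$ differ, and none
differ if $|v|\ge s$. So Assumptions \ref{as:memory} and \ref{as:ratio} hold with
$\gamma_r=2s\log B_0$ for $r<s$, $\gamma_s=0$ and $B=B_0^2$. This covers the example when
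$H$ is constant, $q$ does not depend on $u$, and the transition density of the source
is within a constant factor of $q$. (The initial conditional densities of a stationary
chain are averages of its transition density.)

Assumption \ref{as:memory} also admits infinite memory. Consider a stationary hidden
Markov process with positive emission densities, whose hidden transition density with
respect to some probability measure is bounded away from $0$ and $\infty$. Each filtering
step contracts Hilbert's projective metric by a fixed factor \cite{Birkhoff}, so
$\gamma_r$ can be taken to decay geometrically.

\section{Results}

We state the five theorems first. The proofs follow in
\S\S\ref{sec:tools}--\ref{sec:sharp} and Appendix \ref{app:counter}. In the first three
theorems the prior is arbitrary.

\begin{theorem}\label{thm:iid}
Suppose that the source and the hypotheses are IID, and let $M\ge1$.
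\begin{enumerate}
\item[(a)] With $\delta_M=\sup_\theta\int(p(x)-Mf_\theta(x))_+\,dx$,
\[
\E\,\TV^2\le 6\delta_M+4\sqrt{MA_t/t}.
\]
In particular, if $\delta_M\to0$ as $M\to\infty$ and $h(\Theta)=0$, then $\TV\to0$ in
probability.
\item[(b)] Let $g$ be a density with $d=D(p\|g)<\infty$, such that $g\le Mf_\theta$ and
$\E[f_\theta(X_1)/g(X_1)]\le1$ for all $\theta$. Then
\[
d\le K_t\le d+2\sqrt{M(A_t/t-d)}.
\]
In particular, if $h(\Theta)=d$ then $K_t\to h(\Theta)$.
\end{enumerate}
\end{theorem}

The moment condition in (b) always holds for $g=p$, so $p\le Mf_\theta$ gives
$K_t\le2\sqrt{MA_t/t}$. It also holds if $g$ minimizes $D(p\|\cdot)$ over a convex set
containing the model, as one sees by differentiating along the segment from $g$ to
$f_\theta$; cf.\ \cite{KV}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:memory} and \ref{as:ratio} there is a constant $C$, depending
only on $\gamma_0$ and $B$, such that for all integers $t,s\ge1$
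\begin{equation}\label{eq:main}
K_t\le C\left(\sqrt{\frac{s(A_t+s)}{t}}+\gamma_s\right).
\end{equation}
Consequently
\[
\limsup_{t\to\infty}K_t\le C\inf_{s\ge1}\left(\sqrt{s\,h(\Theta)}+\gamma_s\right),
\]
and $K_t\to0$ if and only if $A_t=o(t)$. In particular $K_t\to0$ if $h(\Theta)=0$.
\end{theorem}

\begin{theorem}\label{thm:markov}
Under Assumption \ref{as:envelope}, if $A_t=o(t)$, and in particular if $h(\Theta)=0$,
then $\TV\to0$ in probability.
\end{theorem}

\begin{theorem}\label{thm:sharp}
In the Rademacher model, where $K_t\le2\sqrt{2A_t/t}$ for every prior, the following hold.
\begin{enumerate}
\item[(a)] There are absolute constants $c,C>0$ with this property. If $t$ is a multiple of
$4$ and $C\log t\le\alpha\le ct$, then some prior has $A_n\le\alpha$ for all $n$, and
$K_n\ge c\sqrt{\alpha/t}$ for some $n\in(t,2t]$.
\item[(b)] For each $h\in(0,1/250]$, some prior has $h(\Theta)=h$ and
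$\limsup K_t\ge\sqrt h/31$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:counter}
Each of the following occurs for an IID source and a prior with $h(\Theta)=0$.
\begin{enumerate}
\item[(a)] The model is the Rademacher model, so $K_t\to0$. Yet almost surely
$\TV\ge1/5$ infinitely often, and the posterior mass of the densities at total variation
distance $1/4$ from $p$ tends to $1$.
\item[(b)] The hypotheses are IID with $0\le f_\theta/p\le2$, and $\limsup\E\,\TV>0$.
\item[(c)] The hypotheses are stationary binary Markov chains of unbounded order, with
transition probabilities in $[1/4,3/4]$, and $\limsup\E\,\TV>0$.
\end{enumerate}
\end{theorem}

\subsection{The Redundancy and a Change of Measure}
\label{sec:tools}

The two lemmas here are standard. The first is Barron's bound \cite{Barron87}. It reduces
the assertions about $h(\Theta)$ in Theorems \ref{thm:iid}--\ref{thm:markov} to those
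about $A_t$.

\begin{lemma}\label{lem:barron}
If $\Pi_0(N)>0$, then $A_t\le\sup_{\theta\in N}D_t(\theta)-\log\Pi_0(N)$. Hence
$\limsup A_t/t\le h(\Theta)$.
\end{lemma}

\textsc{Proof:} Restrict the integral defining $m$ to $N$ and use Jensen's inequality. If
$h'>h(\Theta)$, the set where $D_t(\theta)\le th'$ for all $t\ge t_0$ has positive prior
mass for some $t_0$. Take it as $N$. $\Box$

\begin{lemma}\label{lem:dv}
(i) Let $(\mathcal F_j)$ be a filtration and $S$ a sum of at most $t$ variables $Y_j$.
Suppose $Y_j$ is $\mathcal F_{j+s}$-measurable, $|Y_j|\le c$, and its conditional mean given
$\mathcal F_j$ is at most $\beta$ in absolute value. Then $e^{\lambda S}$ has mean at most
$\exp\{\lambda^2c^2st/2+|\lambda|t\beta\}$ for all real $\lambda$.

(ii) Let $\nu,\nu_0$ be probability measures, with
$\log\E_{\nu_0}e^{\lambda S}\le\lambda^2V+|\lambda|b+c_0$ for all real $\lambda$. Then
$\E_\nu|S|\le b+2\sqrt{V(D(\nu\|\nu_0)+c_0+1)}$.
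\end{lemma}

\textsc{Proof:} (i) Subtract the conditional means, and split the indices into residue
classes modulo $s$. Each class gives a martingale. Apply the Hoeffding-Azuma bound to each
and combine them by H\"older's inequality. (ii) The entropy inequality gives
$\lambda\E_\nu|S|\le D(\nu\|\nu_0)+\log\E_{\nu_0}(e^{\lambda S}+e^{-\lambda S})$. Optimize
over $\lambda>0$. $\Box$

\medskip
We will apply this to two laws of $(\theta,X_1^t)$. Under $Q$, the data are drawn from $P$
and then $\theta$ from $\Pi_t$. Under $Q_0$, $\theta$ is drawn from $\Pi_0$ and then the data
from $F_\theta$. The conditional law of $\theta$ given the data is the same under both, so
\begin{equation}\label{eq:plant}
D(Q\|Q_0)=A_t .
\end{equation}
Thus when $A_t=o(t)$, the sample looks as if it came from the hypothesis drawn from the
posterior, however far that hypothesis is from $P$. We write $\E_\theta$ for expectation
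under $F_\theta$.

\subsection{Independent Data}

\textsc{Proof of Theorem \ref{thm:iid}:} We may assume $A_t<\infty$. In part (a) take $g=p$
and $d=0$. Put $L_\theta=f_\theta/g$ and $\psi_\theta=\min(1/L_\theta,M)$. Under $P$, both
$L_\theta$ and $L_\theta\psi_\theta$ have mean at most $1$. Since
$(\psi_\theta-1)^2\le(M-1)\psi_\theta+1$, and $e^z\le1+z+z^2$ for $|z|\le1$, we get for
$0<\lambda\le1/M$
\[
\E\left[L_\theta e^{\lambda(\psi_\theta-1)}\right]
\le(1-\lambda)\E L_\theta+\lambda\E[L_\theta\psi_\theta]+\lambda^2M\le e^{\lambda^2M}.
\]
Let $S=\sum_{i\le t}(\psi_\theta(X_i)-1)$ and $Y=\Pi_0(\prod_{i\le t}L_\theta(X_i))$. By
independence, $\E[Y\,\Pi_t(e^{\lambda S})]\le e^{t\lambda^2M}$. Also $-\E\log Y=A_t-td$, which
is non-negative because $\E Y\le1$. Two applications of Jensen's inequality give
\[
\lambda\,\E\,\Pi_t(S)\le A_t-td+t\lambda^2M .
\]
By exchangeability the $t$ terms of $\E\,\Pi_t(S)$ are equal. Put $z=M(A_t/t-d)$, and take
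$\lambda=\min(\sqrt z,1)/M$, or let $\lambda\downarrow0$ if $z=0$. Then
\begin{equation}\label{eq:loo}
\E\,\Pi_t(\psi_\theta(X_t))\le
\begin{cases}1+2\sqrt z,&z\le1,\\ 2+z,&z>1.\end{cases}
\end{equation}
Now let $\bar L(y)=\Pi_{t-1}(L_\theta(y))$, which is the forecast density divided by $g$, and
let $\omega(y)=\Pi_{t-1}(\min(1,ML_\theta(y)))$. Bayes's rule says
\[
\Pi_t(\psi_\theta(X_t))=\omega(X_t)/\bar L(X_t).
\]

In (b), $\omega=1$ and $K_t-d=\E\log(1/\bar L(X_t))$. By Jensen's inequality this is at
least $0$, and at most the logarithm of the right side of (\ref{eq:loo}). That logarithm is
at most $2\sqrt z$.

In (a) we may assume $z\le1$. We have $0\le\omega\le1$, $\int p\omega\ge1-\delta_M$ and
$\int p\bar L\le1$. By the Cauchy-Schwarz inequality,
\[
\left(\int p\,|\omega-\bar L|\right)^2\le\int p\,\frac{(\omega-\bar L)^2}{\bar L}
\le\int p\,\frac{\omega}{\bar L}-1+2\delta_M .
\]
By (\ref{eq:loo}), the right side has mean at most $2\sqrt z+2\delta_M$. Finally
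$\TV=\int p(1-\bar L)_+\le\delta_M+\int p|\omega-\bar L|$. Square and take expectations.
$\Box$

\subsection{Dependent Data via Resampling and Block Exchange}
\label{sec:main}

In this subsection Assumptions \ref{as:memory} and \ref{as:ratio} hold. The constants $C$,
and those implicit in $O(\cdot)$, depend only on $\gamma_0$ and $B$. The notation
$a=e^{\pm\gamma}b$ means $|\log(a/b)|\le\gamma$. Fix $t$ and $s$, write $X=X_1^t$, and set
\[
\epsilon=\sqrt{s(A_t+s)/t}+\gamma_s .
\]

We begin with three consequences of the assumptions. Here $f$ is $p$ or any $f_\theta$. First,
$f(\wa\wb)=e^{\pm\gamma_0}f(\wa)f(\wb)$ for all words. So the conditional density of a block
$u$, given all the other coordinates of $X$, satisfies
\begin{equation}\label{eq:cond}
f(u\,|\,\text{other coordinates})=e^{\pm4\gamma_0}f(u).
\end{equation}
Second, suppose that $\wa$ ends with $u\in\Xi^s$ and $\wb=v\wb'$ with $v\in\Xi^s$. Applying
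Assumption \ref{as:memory} to $f(v|\wa)$ and to $f(\wb'|\wa v)$ gives
\begin{equation}\label{eq:junction}
\frac{f(\wa\wb)}{f(\wa)f(\wb)}=e^{\pm2\gamma_s}\,\frac{f(v|u)}{f(v)} .
\end{equation}
Third, the one-step ratios $f_\theta(x|u)/p(x|u)$, and hence $m(x|u)/p(x|u)$, lie within a
factor $Be^{2\gamma_0}$ of $1$. In particular $K_t\le C$. Since $\epsilon\ge s/\sqrt t$, we may
therefore assume $t\ge6s$.

Both of the main steps use the following observation. Suppose a finite measure is preserved
by an involution which sends a positive function $\varrho$ to $1/\varrho$. Then, for that
measure,
\begin{equation}\label{eq:sym}
\int(\log\varrho)^2\le\int(\varrho+\varrho^{-1}-2)=2\int(\varrho-1).
\end{equation}
We take $\varrho$ to be the ratio of the values of $Z$ at two samples. The right side is then
linear in the posterior, and can be estimated through (\ref{eq:plant}).

Let $X_{-i}$ be the sample without $X_i$. Let $X^{(i)}$ be $X$ with $X_i$ redrawn from its
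conditional law $p(\cdot|X_{-i})$.

\begin{lemma}\label{lem:resample}
$\sum_{i\le t-s}\E\left(\log Z(X^{(i)})-\log Z(X)\right)^2\le Ct\epsilon$.
\end{lemma}

\textsc{Proof:} The pair $(X,X^{(i)})$ is exchangeable. Put $\varrho_i=Z(X^{(i)})/Z(X)$.
Integrating over the new observation,
\[
\E[\varrho_i|X]=\frac{p(X_i|X_{-i})}{m(X_i|X_{-i})}=\Pi_t(\phi_i),\qquad
\phi_i=\frac{p(X_i|X_{-i})}{f_\theta(X_i|X_{-i})}.
\]
By (\ref{eq:cond}), $\phi_i\le C$. Let $\phi_i'$ be the same ratio computed from the shorter
sample $X_1^{i+s}$. The factor $f(X_{i+s+1}^t|X_1^{i+s})$ is within $e^{\pm\gamma_s}$ of a
quantity which does not involve $X_i$, so $\phi_i=e^{\pm4\gamma_s}\phi_i'$. Moreover
$\E_\theta[\phi_i'|X_1^{i-1}]=1$, since this holds already given all of $X_1^{i+s}$ except
$X_i$. Lemma \ref{lem:dv}, with lag $s+1$, and (\ref{eq:plant}) give
\[
\sum_{i\le t-s}(\E\varrho_i-1)\le Ct\gamma_s+\E_Q\Big|\sum_{i\le t-s}(\phi_i'-1)\Big|
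\le Ct\gamma_s+C\sqrt{st(A_t+1)} .
\]
Now use (\ref{eq:sym}). $\Box$

\medskip
This is what we want, but at a typical position and not at position $t$. The next two lemmas
let us move the last observation to a typical position. Write
\[
u_j=X_{j-s+1}^{j},\qquad v_j=X_{j+1}^{j+s},\qquad k(u,v)=p(v|u)/p(v).
\]
By stationarity, $\E k(u_j,v)=1$ for almost every $v\in\Xi^s$. For $u\in\Xi^s$ and
$s\le j\le t-s$, define
\[
G_j(u)=k(u_j,v_j)\,\frac{f_\theta(v_j|u)}{f_\theta(v_j|u_j)}\le e^{3\gamma_0}.
\]

\begin{lemma}\label{lem:average}
For every interval of integers $I\subseteq[s,t-s]$ and every $i\in[s,t]$,
\[
\E_Q\Big|\sum_{j\in I}\big(G_j(u_i)-1\big)\Big|\le Ct\epsilon .
\]
\end{lemma}

\textsc{Proof:} Put $\bar G_j(u)=\int k(u_j,v)f_\theta(v|u)\,dv$. We compare $G_j$ with
$\bar G_j$ by using that the sample looks like one from $F_\theta$. We then compare $\bar G_j$
with $1$ by using that it really comes from $P$.

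For fixed $u$, Assumption \ref{as:memory} gives
$\E_\theta[G_j(u)|X_1^j]=\bar G_j(u)+O(\gamma_s)$. Discard the at most $3s$ indices $j$ for which
$u_jv_j$ overlaps $u_i$, at a cost of $Cs\le Ct\epsilon$. Let $S(u)$ be the sum of
$G_j(u)-\bar G_j(u)$ over the remaining $j\in I$. The function $S(\cdot)$ does not involve the
coordinates in $u_i$. So (\ref{eq:cond}) and Lemma \ref{lem:dv}(i) give
\[
\E_\theta e^{\lambda S(u_i)}\le e^{4\gamma_0}\int f_\theta(u)\,\E_\theta e^{\lambda S(u)}\,du
\le\exp\{C\lambda^2st+C|\lambda|t\gamma_s+4\gamma_0\}.
\]
Integrate over the prior. By Lemma \ref{lem:dv}(ii) and (\ref{eq:plant}),
$\E_Q|S(u_i)|\le Ct\epsilon$.

Next,
\[
\sum_{j\in I}(\bar G_j(u_i)-1)=\int T(v)f_\theta(v|u_i)\,dv,\qquad
T(v)=\sum_{j\in I}\big(k(u_j,v)-1\big).
\]
Fix a $v$ for which $\psi=k(\cdot,v)-1$ has mean zero under the law $P_s$ of $s$ consecutive
observations. The kernel $\mathcal P(u,du')=p(u'|u)\,du'$ on $\Xi^s$ preserves $P_s$, and
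$\mathcal P(u,\cdot)\ge e^{-\gamma_0}P_s$. It therefore contracts the supremum norm of mean-zero
functions by the factor $1-e^{-\gamma_0}$. So $\chi=\sum_{n\ge0}\mathcal P^n\psi$ satisfies
$|\chi|\le C$ and $\psi=\chi-\mathcal P\chi$. As $v_j=u_{j+s}$ and $I$ is an interval,
\[
T(v)=\sum_{j\in I}\big(\chi(v_j)-\mathcal P\chi(u_j)\big)+O(s).
\]
Under $P$, the $j$-th summand has conditional mean $O(\gamma_s)$ given $X_1^j$. Hence
\[
\log\E e^{\lambda T(v)}\le C\lambda^2st+C|\lambda|(t\gamma_s+s).
\]
Draw $(\theta,X)$ from $Q$, and then $V$ from $f_\theta(\cdot|u_i)$. Since
$f_\theta(v|u)\le e^{Cs}p(v)$, the law of $(X,V)$ has divergence at most $Cs$ from the law in
which $V\sim P_s$ is independent of $X\sim P$. Lemma \ref{lem:dv}(ii) now bounds the mean of
$|T(V)|$ by $C(t\gamma_s+s+s\sqrt t)\le Ct\epsilon$. $\Box$

\medskip
Let $\J$ be the set of pairs $(j,l)$ for which each of the three blocks
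\[
\wa=X_1^j,\qquad \wb=X_{j+1}^l,\qquad \wc=X_{l+1}^t
\]
has length at least $s$. Then $|\J|\ge t^2/8$. Let $X^{jl}=\wa\wc\wb$ be the sample with the last
two blocks exchanged.

\begin{lemma}\label{lem:exchange}
$\sum_{(j,l)\in\J}\E\left(\log Z(X^{jl})-\log Z(X)\right)^2\le Ct^2\epsilon$.
\end{lemma}

\textsc{Proof:} Put
\[
\varrho_{jl}=\frac{Z(X^{jl})}{Z(X)},\qquad
W_{jl}=\frac{p(\wa\wc\wb)}{p(\wa)p(\wb)p(\wc)}\ge e^{-2\gamma_0}.
\]
The map $(X,j,l)\mapsto(X^{jl},j,j+t-l)$ is an involution of $\Xi^t\times\J$. It preserves the
product of $\mu^t$ and counting measure, it preserves
\[
p(X)W_{jl}=\frac{p(\wa\wb\wc)\,p(\wa\wc\wb)}{p(\wa)p(\wb)p(\wc)},
\]
and it inverts $\varrho_{jl}$. By (\ref{eq:sym}), it is enough to show that
$\sum\E[W_{jl}\varrho_{jl}]$ and $\sum\E W_{jl}$ both equal $|\J|+O(t^2\epsilon)$. The second
statement is the special case of the first in which the prior is a point mass at $P$.

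For the first, Bayes's rule gives
\begin{equation}\label{eq:Wrho}
W_{jl}\varrho_{jl}
=\Pi_t\left(\frac{p(\wa\wb\wc)}{p(\wa)p(\wb)p(\wc)}\cdot
\frac{f_\theta(\wa\wc\wb)}{f_\theta(\wa\wb\wc)}\right).
\end{equation}
The junctions of $\wa\wb\wc$ are $(u_j,v_j)$ and $(u_l,v_l)$. Those of $\wa\wc\wb$ are
$(u_j,v_l)$ and $(u_t,v_j)$. By six applications of (\ref{eq:junction}), the integrand in
(\ref{eq:Wrho}) is $e^{\pm12\gamma_s}$ times
\[
k(u_j,v_j)\,k(u_l,v_l)\,
\frac{f_\theta(v_l|u_j)\,f_\theta(v_j|u_t)}{f_\theta(v_j|u_j)\,f_\theta(v_l|u_l)}
=G_j(u_t)\,G_l(u_j).
\]
Now
\begin{equation}\label{eq:split}
\sum_{\J}\big(G_j(u_t)G_l(u_j)-1\big)
=\sum_jG_j(u_t)\sum_l\big(G_l(u_j)-1\big)+\sum_l\sum_j\big(G_j(u_t)-1\big).
\end{equation}
Each inner sum runs over an interval, and $G_j\le C$. By Lemma \ref{lem:average}, the
$Q$-expectation of (\ref{eq:split}) is $O(t^2\epsilon)$. $\Box$

\medskip
\textsc{Proof of Theorem \ref{thm:main}:} Let $\tilde X=X^{(t)}$, which also has law $P$, and put
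$\Delta=\log Z(X)-\log Z(\tilde X)$. For $(j,l)\in\J$,
\begin{equation}\label{eq:three}
\Delta=\log\frac{Z(X)}{Z(X^{jl})}+\log\frac{Z(X^{jl})}{Z(\tilde X^{jl})}
+\log\frac{Z(\tilde X^{jl})}{Z(\tilde X)} .
\end{equation}
Choose $(j,l)$ uniformly. By Lemma \ref{lem:exchange}, the first and third terms have mean square
at most $C\epsilon$.

The samples $X^{jl}$ and $\tilde X^{jl}$ differ only at position $i=j+t-l\in[2s,t-s]$. For fixed
$(j,l)$, the density of their joint law with respect to that of $(X,X^{(i)})$ takes the value
\begin{equation}\label{eq:density}
\frac{p(X)}{p(X^{jl})}\cdot\frac{p(\tilde X_t|X_1^{t-1})}{p(\tilde X_t|(X^{jl})_{-i})}.
\end{equation}
This is at most $e^{4\gamma_0}\cdot e^{5\gamma_0}$. Each value of $i$ comes from at most $t$
pairs, so it has probability at most $8/t$. By Lemma \ref{lem:resample}, the middle term also has
mean square at most $C\epsilon$. Therefore $\E\Delta^2\le C\epsilon$.

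Condition on $X_1^{t-1}$, and let $\ell(y)=\log[m(y|X_1^{t-1})/p(y|X_1^{t-1})]$. Then
$\Delta=\ell(X_t)-\ell(\tilde X_t)$, where $X_t$ and $\tilde X_t$ are independent draws from
$P^t$. So $\E\Delta^2=2\,\E\,\mathrm{Var}_{P^t}(\ell)$. Let $\bar\ell=\int\ell\,dP^t$. Since
$|\ell|\le C$ and $\int e^\ell dP^t=1$,
\[
D(P^t\|F_\Pi^t)=-\bar\ell=\log\int e^{\ell-\bar\ell}\,dP^t\le C\,\mathrm{Var}_{P^t}(\ell).
\]
This proves (\ref{eq:main}). The bound on $\limsup K_t$ follows from Lemma \ref{lem:barron}. If
$A_t=o(t)$, let $t\to\infty$ and then $s\to\infty$ to get $K_t\to0$. The converse holds because
$A_t/t$ is the average of $K_1,\ldots,K_t$. $\Box$

\subsection{Markov Chains with Unbounded Likelihood Ratios}

Inequality (\ref{eq:sym}) needs only an upper bound on $\int\varrho$ and a lower bound on the
total mass. We can therefore discard the modifications of the sample which involve extreme
likelihood ratios, provided that we do so symmetrically.

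\medskip
\textsc{Proof of Theorem \ref{thm:markov}:} We keep the notation of \S\ref{sec:main}, with $s$
the order of the chains. Equation (\ref{eq:junction}) now holds without error. The kernel
$\mathcal P$ has an invariant probability, and the measures $\mathcal P(u,\cdot)$ are mutually
equivalent. By Doob's theorem \cite{KS}, $\mathcal P^n(u,\cdot)\to P_s$ in total variation for
every $u$. So $P$ is ergodic, and the joint law of a fixed number of blocks of fixed length
tends, in total variation, to the product law as the gaps between them grow. Below, $(j,l)$ is
uniform on $\J$, and $o(\cdot)$ refers to $t\to\infty$ with $M$ fixed.

{\em Step 1: $\log\varrho_{jl}\to0$ in probability.} Extend $f_\pm(v|u)$ to $v\in\Xi^s$ by
multiplying along the word. Call $(u,v)$ {\em $M$-good} if $p(v|u)$, $f_-(v|u)$ and $f_+(v|u)$ all
lie within a factor $M$ of $p(v)$. Every pair is $M$-good for large $M$. Let $W^M_{jl}$ be
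$W_{jl}$ if the four junctions $(u_j,v_j)$, $(u_l,v_l)$, $(u_j,v_l)$, $(u_t,v_j)$ are $M$-good,
and $0$ otherwise. The involution permutes these four pairs, so (\ref{eq:sym}) applies with
$W^M_{jl}$ in place of $W_{jl}$.

Let $G^M_j(u)$ be $G_j(u)$ if $(u_j,v_j)$ and $(u,v_j)$ are $M$-good, and $0$ otherwise. Then
\[
0\le G_j^M\le M^3,\qquad W^M_{jl}\varrho_{jl}=\Pi_t\big(G^M_j(u_t)G^M_l(u_j)\big).
\]
We claim that
\begin{equation}\label{eq:onesided}
\E_Q\Big(\sum_{j\in I}\big(G^M_j(u_i)-1\big)\Big)_+=o(t),
\end{equation}
uniformly over the sums which occur in (\ref{eq:split}). In these sums, either $i\le\min I$, or
$i=t$ and $\max I\le t-2s$.

Put $\bar G^M_j(u)=\E_\theta[G^M_j(u)|X_1^j]$ and $S(u)=\sum_{j\in I}(G^M_j(u)-\bar G^M_j(u))$.
If $i\le\min I$, then $u_i$ is a function of $X_1^j$ for every $j\in I$. So Lemma \ref{lem:dv}
and (\ref{eq:plant}) give $\E_Q|S(u_i)|=o(t)$. If $i=t$, then $S(\cdot)$ depends only on
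$\theta$ and $X_1^{t-s}$. Let $E$ be the event that $(u_{t-s},u_t)$ is $M'$-good. On $E$, the
conditional density of $u_t$ under $F_\theta$ is at most $M'p(u_t)$, so
\[
\E_\theta\exp\{\lambda S(u_t)\mathbf 1_E\}\le1+M'\int p(u)\,\E_\theta e^{\lambda S(u)}\,du .
\]
Lemma \ref{lem:dv} gives $\E_Q|S(u_t)\mathbf 1_E|=o(t)$. The complement of $E$ contributes at
most $M^3tP(E^c)$. Here $P(E^c)$ does not depend on $t$, and it vanishes as $M'\to\infty$. So
again $\E_Q|S(u_t)|=o(t)$.

For every $u$ and $\theta$, moreover,
\[
\sum_{j\in I}\bar G^M_j(u)\le\int_{\{v:\,(u,v)\ M\text{-good}\}}\big(|I|+T(v)\big)f_\theta(v|u)\,dv
\le|I|+M\int|T(v)|\,p(v)\,dv .
\]
For almost every $v$, $\E|T(v)|$ depends on $I$ only through $|I|$, is at most $2|I|$, and is
$o(|I|)$ by the $L^1$ ergodic theorem. Dominated convergence proves (\ref{eq:onesided}).

By (\ref{eq:split}) and (\ref{eq:onesided}), $\limsup\E[W^M_{jl}\varrho_{jl}]\le1$. On the other
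hand, $W_{jl}=k(u_j,v_l)k(u_t,v_j)$ would have mean $1$ if $(u_j,v_j)$, $(u_l,v_l)$ and $u_t$
were independent. Since $W^M_{jl}$ is a fixed bounded function of these blocks,
$\E W^M_{jl}\to1-\zeta_M$, where $\zeta_M\to0$ as $M\to\infty$ by monotone convergence. So
(\ref{eq:sym}) gives
\[
\limsup_{t\to\infty}\E\left[W^M_{jl}(\log\varrho_{jl})^2\right]\le2\zeta_M .
\]
The left side is non-decreasing in $M$, so it is zero for every $M$. When the four junctions are
$M$-good we have $W^M_{jl}\ge M^{-2}$, and the limiting probability of this event tends to $1$ as
$M\to\infty$. This completes the step.

{\em Step 2: $\log\varrho_i\to0$ in probability, for $i$ uniform on $(s,t-s]$.} Let $E_i$ be the
event that $f_-/p$ and $f_+/p$ lie in $[1/M,M]$ at each of the $s+1$ transitions involving
position $i$, in both $X$ and $X^{(i)}$. This event is symmetric in the two samples. Its
probability does not depend on $i$ or $t$, and tends to $1$ as $M\to\infty$. As in Lemma
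\ref{lem:resample}, $\E[\varrho_i\mathbf 1_{E_i}|X]=\Pi_t(\phi^M_i)$, where
\[
\phi_i^M=\E\left[\mathbf 1_{E_i}\frac{f_\theta(X^{(i)})\,p(X)}{f_\theta(X)\,p(X^{(i)})}\,\Big|\,X\right]
\le\min(\phi_i,M^{2s+2}).
\]
This is a function of $\theta$ and $X_{i-s}^{i+s}$, and $\E_\theta[\phi^M_i|X_1^{i-1}]\le1$.
Apply Lemma \ref{lem:dv} after subtracting these conditional means. It gives
$\limsup\E[\varrho_i\mathbf 1_{E_i}]\le1$. By (\ref{eq:sym}),
$\limsup\E[(\log\varrho_i)^2\mathbf 1_{E_i}]\le2P(E_i^c)$. Let $M\to\infty$.

{\em Step 3: conclusion.} The outer terms of (\ref{eq:three}) tend to $0$ in probability by
Step 1. When $t-l>s$, the density (\ref{eq:density}) is a fixed finite function of $(u_j,v_j)$,
$(u_l,v_l)$ and $(X_{t-s}^t,\tilde X_t)$. Their joint law converges in total variation, so the
density is bounded in probability. The probability that the middle term exceeds $\eta$ in absolute
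value, while the density is at most $\kappa$, is at most $8\kappa P(|\log\varrho_i|>\eta)$. By
Step 2, the middle term also tends to $0$ in probability, and so does $\Delta$.

Put $u=X_{t-s}^{t-1}$ and $\Gamma(y)=f_+(y|u)/p(y|u)$, so that $e^\ell\le\Gamma$. By Jensen's
inequality and $|e^a-e^b|\le\max(e^a,e^b)\min(1,|a-b|)$, for any $\kappa>0$,
\begin{align*}
2\,\TV&\le\E\left[\big|e^{\ell(X_t)}-e^{\ell(\tilde X_t)}\big|\;\Big|\,X_1^{t-1}\right]\\
&\le\kappa\,\E\left[\min(1,|\Delta|)\,\big|\,X_1^{t-1}\right]+2\int_{\Gamma>\kappa}f_+(y|u)\,dy .
\end{align*}
The first term tends to $0$ in mean. The law of the second does not depend on $t$, and it tends
to $0$ as $\kappa\to\infty$, because $f_+(\cdot|u)$ is integrable. $\Box$

\subsection{Sharpness of the Square Root}
\label{sec:sharp}

In the Rademacher model, the likelihood ratios $R_n(j)=\prod_{i\le n}f_j(X_i)$ are independent
across $j$. An average of exponentially many of them imitates the source up to a critical sample
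size, and then stops doing so. This is the freezing transition of Derrida's random energy model
\cite{Derrida}. Gr\"unwald and Langford \cite{GL} used many independent wrong hypotheses in a
similar way, to make a posterior inconsistent.

Let $J=D(f_j\|p)=\frac34\log\frac32+\frac14\log\frac12=0.1308\ldots$. For $t$ a multiple of $4$,
put $N_t=\lceil t^3e^{tJ}\rceil$.

\begin{lemma}\label{lem:rem}
Let $Y_n$ be the average of $R_n(j)$ over $N$ distinct indices $j$.

(i) If $N=N_t$, then $Y_t\ge1/(2t^3)$ with probability at least $1-e^{-t}$, and
$-\E\log Y_t\le3\log t+1$.

(ii) Let $N\le N_t$ and $6\log(2t^3)\le\alpha\le J^2t/2$. Put $\tau=\lceil\sqrt{\alpha t}/J\rceil$
and $\beta=J\tau/t$. Then $\tau\le t$, $\beta<1/2$ and $\E Y_{t+\tau}^{1-\beta}\le e^{-\alpha/2}$.
\end{lemma}

\textsc{Proof:} (i) We have $R_t(j)=e^{tJ}$ exactly when $3t/4$ of the signs $\xi_j(X_i)$ are
positive. Under $f_j$ this is the most likely count, so it has probability at least $1/(t+1)$.
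Under $P$ it therefore has probability at least $e^{-tJ}/(t+1)$. The chance that it happens for
none of the $N_t$ indices is at most $e^{-t^3/(t+1)}\le e^{-t}$. If it happens for one of them,
$Y_t\ge1/(2t^3)$. For the expectation, note that $Y_t\ge2^{-t}$ always.

(ii) The bound on $\alpha$ gives $\tau\le t$, so $\beta\le J$. By Hoeffding's lemma under $f_j$,
and $(\log3)^2/8<1/6$, we have $\E f_j^{1-\beta}\le\exp\{-\beta J+\beta^2/6\}$. Since
$x\mapsto x^{1-\beta}$ is subadditive,
\[
\log\E Y_{t+\tau}^{1-\beta}\le\beta\log N_t+(t+\tau)(-\beta J+\beta^2/6)
\le\beta\log(2t^3)-\beta\tau J+t\beta^2/3 .
\]
Here $\log(2t^3)\le\alpha/6\le\tau J/6$. So the right side is at most
$-J^2\tau^2/(2t)\le-\alpha/2$. $\Box$

\medskip
\textsc{Proof of Theorem \ref{thm:sharp}:} The upper bound is Theorem \ref{thm:iid}(b) with $g=p$
and $M=2$.

(a) Give mass $e^{-\alpha}$ to $g_0=p$, and spread the rest evenly over $f_1,\ldots,f_{N_t}$. Then
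$Z_n=e^{-\alpha}+(1-e^{-\alpha})Y_n$, so $A_n\le\alpha$ for all $n$. By Lemma \ref{lem:rem}(i),
$A_t\le3\log t+2$. By (ii), $\E Z_{t+\tau}^{1-\beta}\le2e^{-\alpha/2}$, and Jensen's inequality
gives $A_{t+\tau}\ge\alpha/2-\log2$. If $C$ is large, it follows that
$K_{t+1}+\dots+K_{t+\tau}\ge\alpha/4$. One of these terms is at least
$\alpha/(4\tau)\ge(J/8)\sqrt{\alpha/t}$.

(b) Choose $\eta$ with $D(p\|g_\eta)=-\frac12\log(1-\eta^2)=h$. Let $t_0=4$ and $t_i=t_{i-1}^2$.
Take disjoint groups of the $f_j$, where group $i\ge1$ has $N_{t_i}$ members sharing equally the
mass $e^{-t_{i-1}}$. Give the remaining mass to $g_\eta$. Since $D(p\|f_j)=\frac12\log\frac43>h$,
we have $h(\Theta)=h$.

Let $t=t_i\to\infty$, and take $\alpha=ht$ in the lemma. Group $i$ alone gives
$A_t\le\sqrt t+3\log t+1=o(t)$. At time $t+\tau$, each of the following three contributions to
$Z_{t+\tau}$ is at most $e^{-ht/4}$, with probability tending to $1$.
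\begin{itemize}
\item That of $g_\eta$, by the law of large numbers.
\item That of groups $1,\ldots,i$. By Lemma \ref{lem:rem}(ii) and Markov's inequality, each group
average exceeds $e^{-ht/4}$ with probability at most $e^{-ht/4}$.
\item That of the later groups, since its mean is at most $2e^{-t}$.
\end{itemize}
As $\log Z_n\le n\log\frac32$ always, $A_{t+\tau}\ge ht/4-o(t)$. So the average of
$K_{t+1},\ldots,K_{t+\tau}$ is at least $J\sqrt h/4-o(1)$, and $J/4>1/31$. $\Box$

\subsection{Application of the Results to the Example}

Suppose first that the source is a stationary chain of order $s$ with positive densities. By
Theorem \ref{thm:markov}, every prior on the model of \S\ref{sec:example} which has $P$ in its
Kullback-Leibler support gives consistent forecasts. The functions $\theta$ may be arbitrarily
rough, the baseline may be a Gaussian autoregression, and the source may mix arbitrarily slowly.

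In the bounded case of \S\ref{sec:verify}, Theorem \ref{thm:main} gives
$K_t\le C\sqrt{(A_t+1)/t}$, with $C$ depending on $s$ and $B_0$. Suppose that
$t\varepsilon_t^2\ge1$ and that the usual prior mass condition
\[
\Pi_0\{\theta:D_t(\theta)\le t\varepsilon_t^2\}\ge e^{-t\varepsilon_t^2}
\]
holds. Then Lemma \ref{lem:barron} gives $K_t=O(\varepsilon_t)$. If the prior misses the source,
$\limsup K_t\le C\sqrt{h(\Theta)}$.

Now keep the bounded model, but let the source be a hidden Markov process as in
\S\ref{sec:verify}, with marginal density within a constant factor of $q$. Typically every
hypothesis is then wrong. Choosing the block length in Theorem \ref{thm:main} of order
$\log(2+1/h(\Theta))$ gives $\limsup K_t\le C\sqrt{h(\Theta)\log(2+1/h(\Theta))}$, with $C$
independent of the prior.

The Rademacher model lies inside the bounded case. So Theorem \ref{thm:counter}(a) shows that
these conclusions cannot in general be reached through convergence of the posterior.

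\section{Discussion}

Capacity control has usually been asked to do two jobs: to make the posterior identify good
hypotheses, and to make the forecasts accurate. Under our assumptions it is still needed for the
first. For the second it affects only the rate. With entropy conditions, the prior mass rate
$\varepsilon_t$ gives squared Hellinger error of order $\varepsilon_t^2$ \cite{GGV,GV}. Without
them, in bounded models of fixed order, it gives order $\varepsilon_t$, and Theorem
\ref{thm:sharp} shows that this loss is real. The posterior may go to hypotheses which have fitted
the noise, but their errors on a new observation must then nearly cancel.

This bears on the advantage of combining wrong models which is discussed in \cite{Shalizi}. In
Theorem \ref{thm:iid}(b), let $g$ be the best mixture of the hypotheses, so that $h(\Theta)-d$ is
the most that mixing can gain. When this gain is zero, $K_t\to h(\Theta)$, which is the
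Kullback-Leibler bound proposed there, in expectation and without a sieve. When the gain is
positive, the forecaster may run ahead of every single hypothesis for a long time, and then give
the advantage back quickly. That is what happens in Theorem \ref{thm:sharp}(b), where
$\limsup K_t>h(\Theta)$ once $h<1/961$. The importance of convexity under mis-specification is
already known for the posterior \cite{KV,GvO}.

The results have limits. Theorem \ref{thm:main} puts its memory condition on the source as well as
on the hypotheses, and we do not know whether stationarity and ergodicity of the source would be
enough. Nor do we know whether the logarithm in the hidden Markov bound is necessary. The even
process of \cite{Shalizi} does not satisfy Assumption \ref{as:memory}, and Theorem
\ref{thm:counter}(c) shows that no consistency theorem of our kind can cover all priors on chains
of unbounded order. On a fixed finite alphabet our assumptions already make the model totally
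bounded, so the theorems are chiefly of interest for large or infinite state spaces.

\appendix

\section{Proof of Theorem \ref{thm:counter}}
\label{app:counter}

In all three examples, the prior gives mass $2^{-n-1}$ to $g_{1/(2n)}$ for each $n\ge1$. This uses
half of the mass and ensures $h(\Theta)=0$. Let $U_t$ be the contribution of these hypotheses to
$Z_t$. For a fair sign $\xi$ we have $\E\sqrt{1+\eta\xi}\le e^{-\eta^2/8}$, so
\begin{equation}\label{eq:background}
\E\sqrt{U_t}\le\sum_{n\ge1}2^{-n/2}e^{-t/(32n^2)}\le C\exp\{-ct^{1/3}\}.
\end{equation}
In each example, $\kappa$ is the constant which makes the remaining weights sum to $1/2$.

\medskip
(a) Give $f_j$ the weight $w_j=\kappa/(j\log^2(j+1))$. When $4$ divides $t$, we have
$Z_t\ge w_{N_t}N_tY_t$, with $Y_t$ the average over $j\le N_t$. Also $Z_{t+1}\ge Z_t/2$. By Lemma
\ref{lem:rem}(i) and the Borel-Cantelli lemma, $Z_t\ge ct^{-5}$ eventually, almost surely. By
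(\ref{eq:background}), $U_t\le t^{-6}$ eventually. So the posterior mass of $\{f_j:j\ge1\}$ tends
to $1$, and each $f_j$ is at distance $1/4$ from $p$.

For the forecasts, let $N$ be large, and put $\lambda=168\kappa/\log N$ and
$n_0=\lfloor2\log N\rfloor$. For $N<j\le N^2$, let $\sigma_j$ be the first $n$ with
$w_jR_n(j)\ge9\lambda$. Since $R_n(j)\le(3/2)^n$, we have $\sigma_j>n_0$. The martingale
$w_jR_n(j)$ tends to $0$, and when stopped at $\sigma_j$ it is bounded by $27\lambda/2$. Hence
$P(\sigma_j<\infty)\ge2w_j/(27\lambda)$.

The process $V_n^j=Z_n-w_jR_n(j)$ is independent of $\sigma_j$. Split it into two non-negative
martingales. The first comes from the $f_i$ with $i>N^{1/20}$, $i\ne j$. Its mean is at most
$21\kappa/\log N$, so by the maximal inequality it ever reaches $\lambda/2$ with probability at
most $1/4$. The second consists of $U_n$ and the terms with $i\le N^{1/20}$. Its square root is a
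supermartingale, whose mean at time $n_0$ is at most
\[
C\exp\{-cn_0^{1/3}\}+N^{1/20}e^{-n_0/32}=o(\sqrt\lambda).
\]
So it reaches $\lambda/2$ at some $n\ge n_0$ with probability $o(1)$. Consequently the event
\[
E_j=\{\sigma_j<\infty\}\cap\Big\{\sup_{n\ge n_0}V^j_n\le\lambda\Big\}
\]
has probability at least $w_j/(27\lambda)$.

The events $E_j$ are disjoint, and $\sum_{N<j\le N^2}w_j\sim\kappa/(2\log N)$. So their union has
probability at least a constant $c>0$ independent of $N$. On $E_j$, the posterior at time
$\sigma_j$ gives $f_j$ mass at least $9/10$. The next forecast then gives the set $\{\xi_j=1\}$
probability at least $1/2+9/40$. Letting $N\to\infty$, the event that $\TV\ge1/5$ infinitely often
has probability at least $c$. It is invariant under finite permutations of the data, so by the
Hewitt-Savage law it has probability $1$.

\medskip
(b) This is a variant of the example with vanishing densities in \cite{BSW}. Let $n_i=i!$. Take
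disjoint groups of the densities $1+\xi_j$, $j\ge1$, where group $i$ has $2^{n_i}$ members sharing
equally the mass $\kappa/i!$. At time $n=n_i$, group $i$ contributes to $Z_n$ exactly $\kappa/n$
times the number of its members with positive likelihood. That number is binomial with parameters
$2^n$ and $2^{-n}$, so it equals $1$ with probability tending to $1/e$.

With probability tending to $1$, no member of an earlier group has positive likelihood. The later
groups contribute $o(1/n)$ in mean, and $U_n=o(1/n)$ in probability by (\ref{eq:background}). So
with probability $1/e-o(1)$, a single density $1+\xi_j$ has posterior mass $1-o(1)$. The next
forecast is then at distance $1/2-o(1)$ from $p$.

\medskip
(c) Let $\Xi=\{-1,1\}$, let $\mu$ be uniform, let the source be a fair coin, and take
$\xi_0(x)=x$. Give mass $\kappa/i!$ to the chain whose first $n_i=i!$ symbols are fair, and whose
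later conditional densities are $1+x_tx_{t-n_i}/2$. It consists of $n_i$ independent interleaved
symmetric chains, so it is stationary.

At time $n=n_i$, chain $i$ and all later chains have likelihood ratio exactly $1$. Chain $i$
contributes $\kappa/n$ to $Z_n$, and the later chains contribute $o(1/n)$. For each earlier chain,
the square root of the likelihood ratio has mean at most $\exp\{-(n_i-n_{i-1})/32\}$. Together
with (\ref{eq:background}), this shows that the posterior mass of chain $i$ tends to $1$ in
probability. The total variation error of the forecast of $X_{n+1}$ therefore tends to $1/4$ in
probability. $\Box$

\end{document}
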